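# On the Complexity of Predicting Policy Gradient for Markov Coherent Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov coherent risk (MCR) can be minimized by dynamic programming, but policy gradient (PG) may stop at a suboptimal policy. Existing guarantees bound the resulting loss from above. We ask whether it can be predicted: given the MDP and the initial policy, will PG reach the optimum?

Fix any discount factor and any finite mixture of conditional values-at-risk (CVaRs) other than the expectation. We show that the question is PSPACE-hard, even if every state is a possible starting state and the final gap is promised to be zero or at least a constant. One construction covers projected, softmax and natural PG, all non-summable step sizes, and 99% of all initial policies. It also gives MDPs on which these methods converge to the optimum but need $2^{\Omega(|\mathcal S|)}$ iterations to reach constant accuracy.

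With such exploring starts, we prove that projected PG terminates for every constant step size, so its outcome is decidable. With a single starting state the outcome is undecidable, already for CVaR, the uniform initial policy, and MDPs that are absorbed within six steps.

## 1 Introduction

A standard way to make reinforcement learning risk averse is to apply a coherent risk functional, such as CVaR, at every time step. The resulting objective, the MCR, has a Bellman equation (Ruszczyński, 2010) and a policy gradient theorem (Tamar et al., 2015). For a fixed discount factor, value iteration minimizes it at a geometric rate.

PG is less reliable. Huang et al. (2021) showed that the MCR has suboptimal local minima even in a two-armed bandit, so the outcome depends on the initial policy. They bound the optimality gap using residual terms. They also suggest two ways forward: describing the residuals more precisely along a run, and blending the risk with the expectation. Their work raises a question that does not arise for the expected cost, where tabular PG with exploring starts succeeds:

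*Given the MDP and the initial policy, can one compute the gap with which PG will end?*

There are reasons to hope so. The optimum is easy to find, each PG step improves the value at every state, and discounting damps the influence of one state on another.

In this paper we show that predicting the gap is nevertheless PSPACE-hard (Theorem 5.1). The local minima of the MCR can serve as rewritable memory, and PG can be made to run a computation on that memory. The proof uses only the signs of the partial derivatives, so it applies to all the usual tabular methods at once. It also gives an exponential iteration lower bound that no choice of step sizes avoids (Theorem 5.2). Both results hold even when the expectation has weight arbitrarily close to one in the risk functional.

We then turn to projected PG with a constant step size, the algorithm analyzed by Huang et al. With exploring starts it reaches a fixed point in finitely many steps, without any smoothness assumption (Proposition 6.1). With a single starting state, which is their setting, it can simulate any two-counter machine. Its convergence to the optimum is then undecidable (Theorem 6.2). Hence no computable refinement of their residuals determines the final gap, even up to a small additive constant.

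## 2 Related Work

We follow Tamar et al. (2015) and Huang et al. (2021) in placing the policy's randomization inside the risk functional. Coache et al. (2023) develop actor-critic methods for finite CVaR mixtures in this setting. If actions are instead averaged outside the risk, PG methods converge globally (Luo and Delage, 2026; see also the rectangular case in Kitamura et al., 2026). Kitamura et al. prove NP-hardness for non-rectangular robust MDPs. There the optimum itself is hard to find, whereas here it is easy.

For the expected cost with a fixed discount factor, natural PG reaches constant accuracy in a number of iterations independent of $|\mathcal S|$ (Agarwal et al., 2021), and policy iteration is strongly polynomial (Ye, 2011). The lower bound of Li et al. (2021) for softmax PG is polynomial in $|\mathcal S|$ when the discount factor is fixed. The exponential and PSPACE lower bounds for policy iteration (Fearnley, 2010; Fearnley and Savani, 2015) use undiscounted problems. Theorem 5.2 therefore separates the MCR from the expected cost. Proposition 6.1 extends the finite termination theorem of Liu et al. (2023) from the expectation to CVaR mixtures.

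Predicting the result of local search is PSPACE-hard for many problems (Papadimitriou et al., 1990), as is predicting online gradient descent (Chatziafratis et al., 2019). Some learning dynamics in games are Turing complete (Andrade et al., 2023). We borrow one idea from work on Hopfield networks (Orponen, 1996; Šíma and Orponen, 2003): a binary counter with large weights can drive a computation with small weights. Our setting is more constrained, because every state's value must decrease, and the run must end at the global optimum exactly when the computation accepts. We know of no earlier complexity result on the outcome of PG for the MCR.

## 3 Preliminaries

For a finitely supported cost $Z$ and $\alpha\in(0,1)$,
$$\mathrm{CVaR}_\alpha(Z)=\min_{\lambda\in\mathbb R}\{\lambda+\mathbb E(Z-\lambda)_+/\alpha\}$$
is the mean of the highest $\alpha$-fraction of outcomes (Rockafellar and Uryasev, 2002).

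**Assumption 3.1.** The risk functional is
$$\rho=\omega_0\mathbb E+\sum_{j=1}^J\omega_j\mathrm{CVaR}_{\alpha_j},\qquad J\ge1,\quad 0<\alpha_1<\dots<\alpha_J<1.$$
The parameters are rational, $\omega_0\ge0$, $\omega_j>0$ for $j\ge1$, and the weights sum to one.

Thus $\rho(Z)=\min_{\lambda\in\mathbb R^J}\mathbb E\,\psi_\lambda(Z)$, where
$$\psi_\lambda(z)=\omega_0z+\sum_{j\ge1}\omega_j\big(\lambda_j+(z-\lambda_j)_+/\alpha_j\big).$$

## 4 Problem Setting

An MDP has a finite state space $\mathcal S$, finite action sets, costs $C:\mathcal S\to[0,1]$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and a starting distribution $\mu$. All data are rational. A *decision state* is a state with more than one action. We speak of *exploring starts* when $\mu$ has full support.

### 4.1 Value Function and Gradient

Write $P_\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a)$. The MCR value $V_\pi$ is the fixed point of
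$$(T_\pi V)(s)=C(s)+\gamma\rho(V(s')),\qquad s'\sim P_\pi(\cdot|s).$$
The objective is $V_\pi(\mu)=\sum_s\mu(s)V_\pi(s)$. We write $V_*$ for the statewise optimal value.

The operator $T_\pi$ is a monotone $\gamma$-contraction, and $V_\pi$ is continuous in $\pi$. Iterating $T_\pi$ gives
$$T_\pi V\le V\ \Rightarrow\ V_\pi\le T_\pi V,\qquad T_\pi V\ge V\ \Rightarrow\ V_\pi\ge T_\pi V.\tag{1}$$

At each state $s$, choose a minimizing vector $\lambda_s$ for $\rho(V_\pi(s'))$ whose entries are values of $V_\pi$. Put
$$h_\pi(s,a)=C(s)+\gamma\sum_{s'}P(s'|s,a)\,\psi_{\lambda_s}(V_\pi(s')).$$
Choose also a worst-case reweighting $P^\xi_\pi$ of $P_\pi$. For CVaR this is $P_\pi$ conditioned on its highest $\alpha$-fraction, and for a mixture it is the corresponding mixture. Let $d_\pi^\xi=\sum_{t\ge0}\gamma^t\mu(P_\pi^\xi)^t$, so that $d_\pi^\xi\ge\mu$. Up to a term independent of $a$, the policy gradient of Tamar et al. (2015) is
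$$\frac{\partial V_\pi(\mu)}{\partial\pi(a|s)}=d_\pi^\xi(s)\,h_\pi(s,a).\tag{2}$$
The algorithms use the right side of (2) also where the objective is not differentiable. Our results on runs hold for all choices of $\lambda$ and $\xi$. In decision problems, we fix these choices by sorting states by value and then by index.

Projected PG is the update
$$\pi_{t+1}(\cdot|s)=\mathrm{Proj}\big(\pi_t(\cdot|s)-\eta_t\,d^\xi_{\pi_t}(s)\,h_{\pi_t}(s,\cdot)\big),\tag{3}$$
where Proj is the Euclidean projection onto the simplex.

**Lemma 4.1 (Improvement).** Let $W(s)=\sum_a\pi'(a|s)h_\pi(s,a)$. If $W\le V_\pi$, then $V_{\pi'}\le W\le V_\pi$.

### 4.2 Descent Runs

An MDP is *binary* if each decision state has two actions, 0 and 1. We then write $p(s)=\pi(1|s)$ and $\Delta(s)=h_\pi(s,1)-h_\pi(s,0)$. Policies form a unit cube.

**Definition 1.** A sequence of policies is a *descent run* if, at every decision state:

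- **(D1)** $(p_{t+1}-p_t)\Delta_t\le0$ for all $t$.
- **(D2)** If $\liminf\Delta_t>0$ then $p_t\to0$, and if $\limsup\Delta_t<0$ then $p_t\to1$.

In words, no coordinate moves uphill, and a persistent slope is eventually followed to the end. Steps may have any length. By Lemma 4.1, values never increase along a descent run.

**Lemma 4.2.** Suppose that $\mu$ has full support, $\eta_t>0$ and $\sum_t\eta_t=\infty$. Each method below produces a descent run. Here $\theta=\log\frac p{1-p}$, and the second and third methods start in the interior of the cube.

| Method | Update at each decision state |
|---|---|
| Projected PG | $p\leftarrow\mathrm{clip}_{[0,1]}(p-\eta_td^\xi\Delta/2)$ |
| Softmax PG | $\theta\leftarrow\theta-2\eta_td^\xi p(1-p)\Delta$ |
| Natural PG | $\theta\leftarrow\theta-\eta_t\Delta$ |
| Frank–Wolfe, $\eta_t\le1$ | $p\leftarrow(1-\eta_t)p+\eta_t\mathbf 1[\Delta<0]$ if $\Delta\ne0$ |

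Both lemmas are proved in Appendix A.

## 5 Predicting Global Optimality

### 5.1 Motivating Example

Consider $\mathrm{CVaR}_{1/2}$ in a two-armed bandit. Arm 0 costs $x$ with probability $1/4$ and $1/8$ otherwise. Arm 1 costs $y$ with probability $1/4$ and $0$ otherwise. For $x,y\ge1/8$, the risk is
$$\frac{(1-p)x+py}{2}+\frac1{16}\min\{1,\,3(1-p)\}.$$
If $y-x<0$, PG moves to $p=1$. If $y-x>3/8$, it moves to $p=0$. Strictly between these thresholds both endpoints are strict local minima, so the bandit remembers where it was last pushed.

The bandit also amplifies. If $y-x$ is negative by an arbitrarily small amount, PG leaves $p=0$, crosses the kink, and lowers the risk by at least $1/16$. In an MDP, $x$ and $y$ are values of other states and change during training. Amplification then restores the signal strength lost to discounting.

### 5.2 Hardness of Prediction

**Theorem 5.1.** Fix $\rho$ satisfying Assumption 3.1 and rational $\gamma,\zeta\in(0,1)$. There is $c=c(\rho,\gamma,\zeta)>0$ with the following property. For every language $\mathcal L$ in PSPACE, a polynomial-time algorithm maps each word to a binary MDP, a state $s_1$, and a box $\mathcal B$ of policies. The box has volume at least $1-\zeta$ and contains the uniform policy. All descent runs starting in $\mathcal B$ converge to the same deterministic policy $\pi_\infty$, and:

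1. If the word is in $\mathcal L$, then $\pi_\infty$ is optimal at every state.
2. Otherwise, $\pi_\infty$ is a strict local minimum of $V_\pi(\mu)$ for every full-support $\mu$, and $V_{\pi_t}(s_1)-V_*(s_1)\ge c$ for all $t$.

*Proof sketch.* Each bit of memory is a decision state like the bandit above. Single-action states evaluate piecewise linear circuits on differences of values. Since values only decrease, the bits cannot flip in an arbitrary order. We rank them, let the earlier bits determine the direction in which each bit may flip, and hold that bit just short of its threshold. A tiny signal, which may depend on all the bits, releases one bit at a time.

A Gray code counter makes this restricted model sufficient for PSPACE. The first bit controls a constant amount of value and is released only if the computation accepts. The full proof is in Appendix B.

### 5.3 Convergence Rates

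The same construction shows that successful runs can be very long.

**Theorem 5.2.** With $\rho,\gamma,\zeta,c$ as above, there are arbitrarily large binary MDPs, with descriptions of size polynomial in $|\mathcal S|$ and boxes $\mathcal B$ as above, such that every descent run starting in $\mathcal B$ converges to an optimal policy, yet
$$V_{\pi_t}(s_1)-V_*(s_1)\ge c\qquad\text{for all }t\le2^{\Omega(|\mathcal S|)}.$$

The bound holds even if the step size at each state and time is chosen with full knowledge of the MDP.

**Corollary 5.3.** Fix $\rho$ and $\gamma$. For each method in Lemma 4.2, it is PSPACE-hard to decide whether the run from the uniform policy converges to an optimal policy in a binary MDP with uniform $\mu$. For Frank–Wolfe with unit steps, the problem is PSPACE-complete.

## 6 Decidability

We now consider projected PG with a constant step size. Whether its outcome is decidable depends on the starting distribution.

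### 6.1 Exploring Starts

**Proposition 6.1.** Let $\rho$ satisfy Assumption 3.1 or be the expectation, and let $\eta_t=\eta>0$. Suppose that $\inf_t d^\xi_{\pi_t}(s)>0$ at every decision state, as holds with exploring starts. Then the sequence (3) is eventually constant, for any number of actions and any initial policy.

With exploring starts and rational $\eta$ and $\pi_0$, one can therefore run (3) exactly until it stops and then test Bellman optimality.

### 6.2 A Single Starting State

**Theorem 6.2.** Fix rational $\alpha,\gamma\in(0,1)$ and $\eta>0$, and let $\rho=\mathrm{CVaR}_\alpha$. There is $c=c(\alpha,\gamma,\eta)>0$ with the following property. From any two-counter machine one can compute a binary MDP with a single starting state $s_0$, in which every trajectory is absorbed within six steps. Projected PG with step size $\eta$, started at the uniform policy, satisfies:

1. If the machine halts, then $V_{\pi_t}(s_0)\to V_*(s_0)$.
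2. Otherwise, the objective is differentiable at every iterate, the iterates converge to a local minimum, and $V_{\pi_t}(s_0)-V_*(s_0)\ge c$ for all $t$.

*Proof sketch.* A gadget of two consecutive decisions has value proportional to $xy$, where $x$ and $y$ are action probabilities. If $x=y$, a PG step multiplies both by the same factor. The logarithms of these probabilities can thus store unbounded counters while all values decrease. One CVaR state takes a maximum over linear combinations of the gadgets and thereby selects the next instruction. The halting instruction pushes a separate gadget out of a suboptimal basin. The full proof is in Appendix C.

**Corollary 6.3.** In this setting, convergence to the optimal value is undecidable. On the instances where PG does converge to it, no computable function of the input length bounds the number of iterations needed to make the gap smaller than $c$.

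*Remark 6.4.* In these MDPs, every decision state is visited at time one with a positive probability that does not depend on the policy. For the expected cost, projected PG therefore terminates by Proposition 6.1. Its final policy is greedy for its own action values, and so it is optimal. CVaR behaves differently because its reweighting gives those visits weight zero.

## 7 Discussion

For CVaR mixtures, predicting PG is much harder than solving the problem to which PG is applied. Unless P = PSPACE, no efficiently computable residual approximates the final gap at a given state to within $c/3$. With a single starting state, no computable residual does. Blending with the expectation does not remove the PSPACE-hardness. Averaging actions outside the risk does remove it, by the results cited in Section 2. That change preserves $V_*$, since $\rho$ is concave in the distribution and a deterministic policy is therefore optimal.

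Our results concern exact gradients and methods without momentum. Some slopes in Section 5 are exponentially small, and Theorem 6.2 uses the exact symmetry of the uniform initialization. We leave open what happens with sampled gradients and with other coherent risk functionals. We also do not know whether predicting projected PG with exploring starts is in PSPACE.

# Appendix

## A Proofs for Section 4

**Proof of Lemma 4.1.** Since $\rho$ is a minimum over $\lambda$, we have $T_{\pi'}V_\pi\le W$, with equality when $\pi'=\pi$. Now apply (1). ∎

**Proof of Lemma 4.2.** Condition (D1) is immediate. For (D2), suppose that $\Delta_t\le-\varepsilon<0$ for all large $t$; the other case is symmetric. Then $p_t$ is eventually nondecreasing. Suppose its limit is below one. Since $d^\xi\ge\mu>0$, each late step increases $p$ or $\theta$ by at least a fixed positive multiple of $\eta_t$. For softmax PG this uses that $p_t(1-p_t)$ stays bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. ∎

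## B Proofs for Section 5

### B.1 Ordered Programs

Our Boolean circuits use the values $\pm1$ and the gates negation, min and max. They can also be evaluated on inputs in $[-1,1]$. As in Kleene's three-valued logic, induction over the gates shows that every output $G$ satisfies
$$r_jv_j\ge0\text{ for all inputs }j\text{ of }G\quad\Longrightarrow\quad G(r)G(v)\ge0\tag{4}$$
for $r\in[-1,1]^n$ and $v\in\{\pm1\}^n$.

An *ordered program* on $n$ bits is a circuit with outputs $G_i$ and $E_i$ for $i\le n$. The output $G_1$ is the constant 1, and $G_i$ is wired only to inputs $1,\dots,i-1$. Bit $i$ is *aligned* at $v$ if $v_i=G_i(v)$, and *enabled* if $E_i(v)=1$. At each $v$, at most one bit may be enabled, and it must not be aligned.

The program starts at $v^0=(-1,\dots,-1)$. It obtains $v^{k+1}$ from $v^k$ by flipping the enabled bit $i_k$, and it stops at $v^K$ when no bit is enabled. It must stop, because each flip increases the pattern of aligned bits lexicographically.

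Call a circuit $f:\{0,1\}^m\to\{0,1\}^m$ *accepting* if the first bit of the iterate $f^{2^m}(0)$ is 1. Deciding this is PSPACE-hard. Indeed, let $f$ be the step map of a polynomial-space machine, with the initial configuration encoded by 0 and an absorbing acceptance flag in the first bit.

**Lemma B.1.** From $f$ one can build, in polynomial time, an ordered program of size $O(m+|f|)$ that begins with at least $2^m$ flips of bits other than bit 1. If $f$ is accepting, all bits of $v^K$ are aligned. Otherwise bit 1 is never flipped.

*Proof.* Write bits as 0 and 1 in this proof. In order, the bits are a flag $o$, a Gray code $u_1,\dots,u_{m+3}$, and registers $x,y\in\{0,1\}^m$. Let $N$ have binary digits $N_i=u_1\oplus\dots\oplus u_i$, most significant first, and put $N_0=0$. Increasing $N$ by one flips only $u_i$, where $i$ is the last position with $N_i=0$.

The output $G$ is 1 for the flag and $1\oplus N_{i-1}$ for $u_i$. For register bits it is 1 if $N$ is even and 0 if $N$ is odd.

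If $o=0$ and $N<2^{m+2}$, enable the first candidate in the table. If there is none, enable the bit that increases $N$.

| $N\bmod4$ | Candidates | Effect |
|---|---|---|
| 0 | $y_j$ with $y_j=0$, $f(x)_j=1$ | $y\leftarrow f(x)$ |
| 1 | $x_j$ with $x_j=1$ | $x\leftarrow0$ |
| 2 | $x_j$ with $x_j=0$, $y_j=1$ | $x\leftarrow y$ |
| 3 | $y_j$ with $y_j=1$ | $y\leftarrow0$ |

If $o=0$ and $N\ge2^{m+2}$, enable $o$ when $x_1=1$, and enable nothing otherwise. If $o=1$, enable the first bit that is not aligned, if there is one.

An enabled bit is never aligned. When $N$ reaches $4k\le 2^{m+2}$, we have $x=f^k(0)$ and $y=0$. This gives the stated behavior. Sharing prefix parities and prefix disjunctions gives the size bound. ∎

### B.2 Gates

Our MDPs have an absorbing state $\top$ of cost 1 and an absorbing state $\bot$ of cost 0. All other states have cost 0, and unassigned transition probability goes to $\bot$. Put $U=(1-\gamma)V_\pi$. Then $U(\top)=1$, $U(\bot)=0$, and $U(s)=\gamma\rho(U(s'))\in[0,\gamma]$ elsewhere.

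Let $\alpha=\alpha_1$. Fix a rational $\beta>0$ with $3\beta\le\alpha$ and $\alpha+\beta\le\alpha_2$, taking $\alpha_2=1$ if $J=1$. If $Z\ge0$ and $\Pr(Z>0)\le\alpha+\beta$, then
$$\rho(Z)=b_0\mathbb EZ+b_1\mathrm{Tail}(Z),\qquad b_0=\omega_0+\sum_{j\ge2}\frac{\omega_j}{\alpha_j},\quad b_1=\frac{\omega_1}{\alpha}>0.\tag{5}$$
Here $\mathrm{Tail}=\alpha\,\mathrm{CVaR}_\alpha$ is the integral of $Z$ over its highest mass $\alpha$.

A *wire* is a pair of states $x^+,x^-$ with a scale $c_x>0$. It carries the number $x=(U(x^+)-U(x^-))/c_x$. The pair $\top,\bot$ carries 1 at scale 1.

**Linear gates.** Put $c_0=\gamma(b_0+b_1)\alpha$. A *linear state* with weights $q_j\ge0$, where $\sum q_j\le c_0$, moves to the state $s'_j$ with probability $q_j/(\gamma(b_0+b_1))$. By (5), its value is $\sum q_jU(s'_j)$.

Two linear states carry $\sum_jt_jx_j$ at any scale $c$ with $c\sum_j|t_j|/c_{x_j}\le c_0$. The first puts weight $c|t_j|/c_{x_j}$ on $x_j^+$ if $t_j\ge0$ and on $x_j^-$ otherwise. The second uses the opposite states.

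**Positive parts.** Take two states that each move to $\top$ with probability $\alpha-\beta$. The first also moves to $x^+$ and to $x^-$ with probability $\beta$ each. The second moves to $x^-$ with probability $2\beta$. By (5), they carry $b_0x+b_1\max(x,0)$ at scale $\gamma\beta c_x$. A linear gate then gives $\max(x,0)$, and hence min and max.

**Switches.** Let $\tau\in(0,1)$, and suppose two wires carry $A\ge B$. Use linear gates to form
$$y=\frac{A-B}{b_1}\ge0,\qquad x=\frac{B-b_0y}{b_0+b_1}$$
at a common scale $c$, with total weight at most $c_0/2$ per state. Add weight $c_0/2$ on $\top$ to both $x^+$ and $x^-$. Then $U(x^\pm)\ge U(y^+)\ge U(y^-)$.

For $z\in[-1,1]$, let $Q_z$ put mass $\alpha-3\beta$ on $\top$, mass $\beta(1\pm z)$ on $x^\pm$, and mass $\beta(1\pm z)$ on $y^\pm$. The switch is a decision state $s$ whose actions 0 and 1 have laws $Q_{\tau-1}$ and $Q_\tau$. Its law under the policy is $Q_z$ with $z=p-(1-\tau)$. Pair $s$ with a single-action state of law $Q_0$.

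The tail of $Q_z$ contains all the mass of $\top$ and $x^\pm$. It also contains mass $\beta(1+\min(z,0))$ of $y^+$ and mass $-\beta\min(z,0)$ of $y^-$. So at scale $\gamma\beta c$ the pair carries
$$(b_0+b_1)zx+b_0zy+b_1\min(z,0)y=\min(zA,zB).\tag{6}$$

Now hold $V_\pi$ and $\lambda_s$ fixed. The affine function $z'\mapsto\mathbb E_{Q_{z'}}\psi_{\lambda_s}(V_\pi)$ lies above the risk under $Q_{z'}$ on $[-1,1]$, and it touches it at the interior point $z$. Hence $\Delta(s)$ equals $\gamma\beta c/(1-\gamma)$ times a supergradient of (6). That supergradient is $A$ if $z<0$, is $B$ if $z>0$, and lies in $[B,A]$ if $z=0$.

### B.3 The MDP

Fix an ordered program and put $\tau_i=\zeta2^{-i-1}<1/4$. Bit $i$ gets a switch $s_i$ with $z_i=p_i-(1-\tau_i)$. We reparametrize $p_i$ increasingly by
$$\sigma_i=\begin{cases}z_i/(1-\tau_i),&z_i\le0,\\ z_i/\tau_i,&z_i\ge0,\end{cases}\qquad\sigma_i\in[-1,1].$$

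Let $\phi_i$ equal $1$ on $(-\infty,-\frac12]$, $0$ on $[0,1-\frac34\tau_i]$, and $-1$ on $[1-\frac14\tau_i,\infty)$, with linear interpolation in between. Let
$$x\odot y=\max\{\min(x,y),\min(-x,-y)\}.$$
This has the sign of $xy$, and it equals $xy$ on $\{\pm1\}^2$.

For a small $\varepsilon>0$, we build wires that satisfy, under every policy,
$$\begin{aligned}g_i&=G_i(r),& w_i&=\kappa_i(1-|\sigma_i|)-\sigma_ig_i,& r_i&=\phi_i(w_i)\odot g_i,\\ e_i&=\max(E_i(r),0),&\kappa_i&=1+\varepsilon(1-2e_i).\end{aligned}\tag{7}$$
Here $r_i$ is the circuit's reading of bit $i$, $g_i$ is the direction in which the bit is pushed, and $\kappa_i$ is its resistance.

We obtain $w_i=\kappa_i+\min(z_iA_i,z_iB_i)$ from the switch with inputs
$$A_i=\frac{\kappa_i-g_i}{1-\tau_i},\qquad B_i=-\frac{\kappa_i+g_i}{\tau_i}.$$

To close the feedback loop, first declare wires $\kappa_i$ of scale $c_0/2$ and leave their transitions unspecified. The rest of (7) is an acyclic network. Build it gate by gate, giving each linear gate the largest admissible scale of the form $2^{-k}$, $k\ge 0$. Then put $\varepsilon=\frac14\min_i\min(\tau_i,c_{e_i})$. Since $1+\varepsilon+2\varepsilon/c_{e_i}\le2$, a linear gate realizes $\kappa_i$ at its declared scale.

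Whatever the switches output, the other gates force $g_i,r_i\in[-1,1]$ and $e_i\in[0,1]$. Thus $|\kappa_i-1|\le\varepsilon\le\tau_i/4$, and
$$A_i-B_i=\frac{\kappa_i+(1-2\tau_i)g_i}{\tau_i(1-\tau_i)}>0.$$
So (6) applies and (7) holds.

The number of states is linear in the size of the program. Each gate reduces the smallest scale by a factor of at most $2^{O(n)}$, so all numbers have polynomial length. Let $c_i$ be the scale of switch $i$. Since $g_1=1$, the inputs $A_1,B_1$ are fixed affine functions of $\kappa_1$. Therefore **$c_1$ depends only on $\rho,\gamma,\zeta$**.

We record two consequences of (6), with all wires evaluated under $\pi$. For any policy $\pi'$ with coordinates $\sigma'$,
$$T_{\pi'}V_\pi(s_i)-V_\pi(s_i)=\frac{c_i}{1-\gamma}\big[\kappa_i(1-|\sigma_i'|)-\sigma_i'g_i-w_i\big].\tag{8}$$
For $\sigma_i\ne0$, writing $\Delta_i=\Delta(s_i)$,
$$\Delta_i=-c_i'\,(g_i+\kappa_i\,\mathrm{sgn}\,\sigma_i)\quad\text{with }c_i'\ge c_i.\tag{9}$$
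At $\sigma_i=0$, $\Delta_i$ lies between the two expressions in (9) given by the signs $\pm1$.

### B.4 Descent Runs Execute the Program

We use four facts about a switch, dropping its index.

- **(F1)** If $\phi(w)>0$, then $\sigma g>0$ and $|\sigma|>\tau$. Indeed, $w<0$ gives $|\sigma|\ge\sigma g>\kappa(1-|\sigma|)$, so $|\sigma|>\kappa/(1+\kappa)>1/4$.
- **(F2)** If $\phi(w)<0$ and $|\sigma|\ge\tau$, then $\sigma g<0$. Indeed, $w>1-\frac34\tau\ge\kappa(1-|\sigma|)$.
- **(F3)** If $|g|=1$ and $\sigma g\le0$, then $w\ge\min(1,\kappa)\ge1-\frac14\tau$, so $r=-g$.
- **(F4)** If $|g|=1$ and $\sigma g\ge\frac45$, then $w\le\frac{17}{80}-\frac45<-\frac12$, so $r=g$.

For $k<K$, define
$$R_k=\{\sigma:\ \sigma_jv_j^k\ge\tau_j\text{ for }j\ne i_k,\quad\sigma_{i_k}v_{i_k}^k>-\tau_{i_k}\}.$$
Let $R_K=\{\sigma:\sigma_jv_j^K\ge\tau_j\text{ for all }j\}$. When $k=K$, the condition $j\ne i_k$ below means all $j$.

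**Lemma B.2.** Let $\sigma\in R_k$ and $v=v^k$.

(a) For $j\ne i_k$, we have $\kappa_j=1+\varepsilon$ and $v_j\Delta_j\le-c_j\varepsilon$.

(b) Suppose also that $|\sigma_j|\ge4/5$ for all $j\ne i_k$. If $k<K$, then $v_i\Delta_i\ge c_i\varepsilon$ for $i=i_k$. If $k=K$, then $g_j=G_j(v)$ for all $j$.

*Proof.* (a) For $j\ne i_k$, (F1) and (F2) give $r_j\sigma_j\ge0$, and hence $r_jv_j\ge0$.

For $i=i_k$, we have $G_i(v)=-v_i$. Since $G_i$ reads only earlier bits, (4) gives $g_iv_i\le0$. If $\phi_i(w_i)>0$, then (F1) would give $\sigma_iv_i<-\tau_i$, which is excluded on $R_k$. So $\phi_i(w_i)\le0$ and $r_iv_i\ge0$.

Now (4) applies to each $E_j$ and gives $e_j=0$ for $j\ne i_k$. By (9), $v_j\Delta_j=-c_j'(v_jg_j+1+\varepsilon)\le-c_j\varepsilon$.

(b) Induction on $j$, using (F3) and (F4), gives $g_j=G_j(v)$ and $r_j=v_j$ for all $j<i_k$. If $k=K$, this holds for all $j$, and we are done.

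Otherwise $g_i=-v_i$ for $i=i_k$. If $\sigma_iv_i<0$, then (9) gives $v_i\Delta_i=c_i'(1+\kappa_i)\ge c_i\varepsilon$. If $\sigma_iv_i\ge0$, then (F3) gives $r_i=v_i$, and the induction continues to give $r=v$. Hence $e_i=1$ and $\kappa_i=1-\varepsilon$. Both signs in (9) then give $v_i\Delta_i\ge c_i\varepsilon$. ∎

Let $\mathcal B=\prod_i[0,1-2\tau_i]$. It contains the uniform policy, has volume at least $1-\sum_i2\tau_i\ge1-\zeta$, and lies in $R_0$.

**Lemma B.3.** Every descent run starting in $\mathcal B$ passes through $R_0,\dots,R_K$ in order, advances by at most one region per iteration, and converges to $\sigma=v^K$.

*Proof.* Suppose an iterate lies in $R_k$. By (D1) and Lemma B.2(a), the next iterate still has $\sigma_jv_j^k\ge\tau_j$ for $j\ne i_k$. So it either stays in $R_k$ or satisfies $\sigma_jv_j^{k+1}\ge\tau_j$ for all $j$. In the second case it lies in $R_{k+1}$. A run in $R_K$ stays there.

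Suppose the run stays in $R_k$ forever. By (D2) and Lemma B.2(a), $\sigma_j\to v_j^k$ for $j\ne i_k$. If $k<K$, Lemma B.2(b) eventually applies, and (D2) gives $\sigma_{i_k}\to-v_{i_k}^k$. This contradicts staying in $R_k$. Hence $k=K$. ∎

### B.5 Proofs of the Main Statements

**Proof of Theorem 5.1.** Apply the construction to the program of Lemma B.1. Let $c=c_1$, and let $\pi_\infty$ be the policy with $\sigma=v^K$. Convergence follows from Lemma B.3.

Suppose $f$ is accepting. By Lemma B.2(b), $\sigma_ig_i=1$ and $w_i=-1$ for all $i$ under $\pi_\infty$. The bracket in (8) is then nonnegative for every $\pi'$. At single-action states, $T_{\pi'}V_{\pi_\infty}=V_{\pi_\infty}$. By (1), $V_{\pi'}\ge V_{\pi_\infty}$, so $\pi_\infty$ is optimal.

Next, on any region $R_k$ with $v_1^k=-1$, we have $\sigma_1<\tau_1$ and $g_1=1$. By (F1), $w_1\ge0$. Taking $\sigma_1'=1$ in (8) gives
$$V_*(s_1)\le T_{\pi'}V_*(s_1)\le T_{\pi'}V_\pi(s_1)\le V_\pi(s_1)-c.\tag{10}$$
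If $f$ is not accepting, (10) applies to every iterate.

Finally, take $\pi=\pi_\infty$ and $\sigma_i'=(1-t_i)v_i^K$ with $t_i\in[0,1]$. The bracket in (8) equals $t_i(1+\varepsilon+v_i^Kg_i)\ge t_i\varepsilon$. By (1), $V_{\pi'}\ge V_{\pi_\infty}$, with strict inequality at $s_i$ whenever $t_i>0$. So $\pi_\infty$ is a strict local minimum for every full-support $\mu$. ∎

**Proof of Theorem 5.2.** Take $f\equiv(1,\dots,1)$, which is accepting. The MDP has $O(m)$ states. By Lemmas B.1 and B.3, (10) holds for all $t\le2^m$. ∎

**Proof of Corollary 5.3.** Hardness follows from Theorem 5.1 and Lemma 4.2.

With unit steps, the Frank–Wolfe iterates lie in $\{0,\frac12,1\}^n$. For a fixed ordering of the state values, $T_\pi$ is affine. One can therefore compute $V_\pi$ in polynomial space by trying every ordering, solving the linear system and checking consistency. By Lemma 4.1, each change of policy strictly decreases some value and increases none, so the run stops. We can follow it and test Bellman optimality in polynomial space. ∎

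## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

Write $V_t=V_{\pi_t}$. Fix a decision state $s$, and let $\pi_t$ and $h_t$ denote the vectors at $s$. The effective step size $\tilde\eta_t=\eta\,d^\xi_{\pi_t}(s)$ is bounded away from zero. The projection inequality gives
$$\|\pi_{t+1}-\pi_t\|^2\le\tilde\eta_t\langle h_t,\pi_t-\pi_{t+1}\rangle.$$
This holds at every decision state, and $\langle h_t,\pi_t\rangle=V_t(s)$. Lemma 4.1 therefore gives
$$V_{t+1}(s)\le\langle h_t,\pi_{t+1}\rangle\le V_t(s),\qquad\|\pi_{t+1}-\pi_t\|^2\le\tilde\eta_t\big(V_t(s)-V_{t+1}(s)\big).\tag{11}$$
Hence $V_t$ decreases to a limit $V_\infty$, and $\|\pi_{t+1}-\pi_t\|/\tilde\eta_t\to0$.

The projection has the form $\pi_{t+1}=(\pi_t-\tilde\eta_th_t+b\mathbf 1)_+$ for a scalar $b$. So every action $a$ in the support of $\pi_{t+1}$ satisfies
$$h_t(a)-\min h_t\le2\|\pi_{t+1}-\pi_t\|/\tilde\eta_t\to0.\tag{12}$$

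Each entry of the vector $\lambda_s$ used at time $t$ is the value of some state. Define $\bar h_t$ by replacing $V_t$ with $V_\infty$ throughout $h_t$, including in these entries. Then $\bar h_t-h_t\to0$, and $\bar h_t$ ranges over a finite set.

By (12), for large $t$ the policy $\pi_{t+1}$ is supported on minimizers of $\bar h_t$. Thus $\langle\bar h_t,\pi_{t+1}\rangle=\min\bar h_t$ takes finitely many values. By (11) it tends to $V_\infty(s)$, so it eventually equals $V_\infty(s)$. Since $\rho$ is a minimum over $\lambda$,
$$T_{\pi_{t+1}}V_\infty(s)\le\langle\bar h_t,\pi_{t+1}\rangle=V_\infty(s)$$
for all large $t$. At single-action states, equality holds by continuity. By (1), $V_{t+1}\le V_\infty$. So the values are eventually constant, and by (11) so are the policies. ∎

### C.2 A Function Whose Gradient Descent Runs a Counter Machine

Symbols introduced from here on are local to this appendix.

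A two-counter machine starts at label 1 with both counters zero. Each label holds one of four instructions:

- jump to a label;
- increment a counter and jump;
- test a counter, then either decrement it and jump, or jump to another label if it is zero;
- halt.

Halting is undecidable (Minsky, 1967). By inserting jumps, we may assume that no instruction jumps to its own label, that no label is the target of both a decrement branch and a zero branch, and that there is exactly one halting label, different from 1.

Treat the halting instruction as a jump to label 1, and call this transition $e_*$. Let $\mathcal E$ contain every transition of the machine, two for each test, together with one *start* transition.

**Multipliers.** Fix rational $\ell\in(0,\frac12]$ and $r\in(0,1)$ with $r^2\ge1-\ell$. Take a rational $\varepsilon>0$, smaller than a suitable absolute constant, with $r(1+2\varepsilon)<1$. Put $\delta=\varepsilon^3$ and $\nu=\delta^2/8$. For a label $l$, let $\varepsilon_l=\varepsilon+\delta$ if $l$ is the target of a zero branch, and $\varepsilon_l=\varepsilon$ otherwise.

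The index $j$ ranges over the labels, the two counters and an extra index 0. Put $m_{ej}=1$ except in the following cases.

- A transition from $k$ to $l$ has $m_{ek}=1/(1+\varepsilon_k)$ and $m_{el}=1+\varepsilon_l$.
- An increment of counter $j$ has $m_{ej}=1-\delta$. A decrement has $m_{ej}=1/(1-\delta)$.
- The start transition has $m_{e0}=1-\varepsilon$ and $m_{e1}=1+\varepsilon_1$.

Thus $0<rm_{ej}<1$ in all cases.

**An auxiliary sequence.** Start from $\bar p_0=\frac12$ and $\bar z_0=\frac12+\nu$, and iterate
$$\bar p_{t+1}=(\bar p_t-\ell\bar z_t)_+,\qquad\bar z_{t+1}=\bar z_t-\ell\bar p_t.$$
Until clipping occurs, $\bar z_t-\bar p_t=\nu(1+\ell)^t$ and $\bar z_t+\bar p_t=(1+\nu)(1-\ell)^t$. Let $T$ be the first time at which $\nu(1+\ell)^T\ge(1+\nu)(1-\ell)^T$. From time $T$ on, the sequence equals $(0,z_*)$ for a computable rational $z_*$ with $0<z_*\le\nu(1+\ell)^T$.

For $t<T$, we have $(\bar z_t-\bar p_t)^2\le\bar z_t^2-\bar p_t^2\le2\nu=\delta^2/4$. Hence $z_*\le3\delta/4$, and for all $t$,
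$$\bar z_t-\bar p_t<\delta,\qquad0\le\bar z_t-z_*\le2(1-\ell)^t\le2r^{2t}.\tag{13}$$

**The function.** Take variables $x_j,y_j,p,q_1,\dots,q_4$ in $[0,1]$. Put $z=\frac12\sum_iq_i-\frac12+\nu$, whose smallest value is $z_{\min}=\nu-\frac12$. Define
$$F=\ell pz+\max_{e\in\mathcal E}F_e,\qquad F_e=\sum_j(1-rm_{ej})x_jy_j+\delta\,\mathbf 1[e=e_*](z-z_*).$$
The maximum is nonnegative, because $F_e\ge0$ for $e\ne e_*$. So $\min F=\ell z_{\min}\le-\ell/4$, attained at $p=1$ and $x=y=q=0$.

**Lemma C.1.** Run projected gradient descent on $F$ with unit steps from the center of the cube. At ties, use any convex combination of the active gradients. If the machine halts, then $F\to\min F$. Otherwise there are no ties, $F\ge0$ at every iterate, and the iterates converge to a local minimum.

*Proof.* The equalities $x_j=y_j$ and $q_1=\dots=q_4$ are preserved. Let $\chi_e$ be the weight given to $F_e$ in a step. The updates are
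$$\begin{aligned}x_j&\leftarrow x_j\sum_e\chi_e\,rm_{ej},\\ p&\leftarrow\mathrm{clip}_{[0,1]}(p-\ell z),\\ z&\leftarrow\max(z-\ell p-\delta\chi_{e_*},\,z_{\min}).\end{aligned}$$
Each $x_j$ stays positive and tends to zero. Until $e_*$ receives positive weight, $(p,z)$ follows the auxiliary sequence.

*Simulation.* At time $t$, write $x_j=\frac12r^t\hat x_j$. We say that $\hat x$ *encodes* a configuration with current label $k$ if:

- $\hat x_k=1+\varepsilon_k$, and $\hat x_l=1$ for all other labels $l$;
- $\hat x_0=1-\varepsilon$;
- $\hat x_j=(1-\delta)^n$ whenever counter $j$ holds $n$.

Up to a common additive term and the positive factor $r^{2t+1}/4$, the value $F_e$ equals the score
$$S_e=\sum_j(1-m_{ej})\hat x_j^2,$$
plus a bonus when $e=e_*$. By (13), this bonus lies in $[0,16\delta]$ while $(p,z)$ follows the auxiliary sequence.

Suppose that $\hat x$ encodes a configuration, or that $t=0$, when $\hat x=\mathbf 1$ and no label is current. A transition from $k$ to $l$ has
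$$S_e=\frac{\varepsilon_k}{1+\varepsilon_k}\hat x_k^2-\varepsilon_l\hat x_l^2+O(\varepsilon^3).$$
This is $\varepsilon^2+O(\varepsilon^3)$ if $k$ is current, and at most $-\varepsilon^2+O(\varepsilon^3)$ otherwise. The implied constants are absolute. The start transition has score $\varepsilon\hat x_0^2-\varepsilon_1\hat x_1^2$, which is at most 0, and is at least $-\delta$ at $t=0$.

For small $\varepsilon$, the start transition is therefore the unique maximizer at $t=0$. It produces the encoding of the initial configuration. Afterwards, only transitions from the current label can be maximizers.

If that label tests a counter holding $n$, the score of the decrement branch minus that of the zero branch is exactly
$$\delta-\delta(1-\delta)^{2n-1}.$$
This is positive for $n\ge1$ and negative for $n=0$. So the correct transition is the unique maximizer, and the update encodes the next configuration.

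*The machine does not halt.* Then $e_*$ is never selected, so $z\ge z_*>0$ and $F\ge0$ throughout. The iterates converge to a point with $x=y=0$, $p=0$ and $z=z_*$, where $F=0$. Since $F\ge0$ wherever $z\ge0$, this point is a local minimum.

*The machine halts.* Then $e_*$ is selected with weight one at some step. By (13), $z<p$ after that step. If $z$ remained nonnegative forever, $p-z$ would grow by a factor of at least $1+\ell$ per step, which is impossible. So $z$ becomes negative.

Since $z$ never increases, $p$ then reaches 1 in finitely many steps. After that, $z$ reaches $z_{\min}$ in finitely many steps. Since $x,y\to0$, we get $F\to\ell z_{\min}$. ∎

### C.3 Proofs of Theorem 6.2 and Corollary 6.3

**Proof of Theorem 6.2.** We use $\top$, $\bot$, $U$ and linear states as in Appendix B.2. For CVaR, $c_0=\gamma$. If both actions of a state are linear, its value is affine in the action probability. Put $\vartheta=\gamma/4$ and create the following decision states.

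| State | Variable | Weights of action 1 | Weights of action 0 | $U$ |
|---|---|---|---|---|
| $Y_j$ | $y_j$ | $\vartheta$ on $\top$ | none | $\vartheta y_j$ |
| $X_j$ | $x_j$ | $\vartheta$ on $Y_j$ | none | $\vartheta^2x_jy_j$ |
| $Z_i$ | $q_i$ | $\vartheta$ on $\top$ | $\vartheta/2$ on $\top$ | $\vartheta(1+q_i)/2$ |
| $L$ | $p$ | $\vartheta/4$ on each $Z_i$ | $\vartheta^2(5-2\nu)/8$ on $\top$ | $\text{const}+\vartheta^2pz/4$ |

All these values are at most $\vartheta$. Add the following single-action states.

- For each $e\in\mathcal E$, there is a linear state $H_e$, specified below.
- With $\beta=\min(\alpha,1-\alpha)/(2|\mathcal E|)$, the state $M$ moves to $\top$ with probability $\alpha-\beta$ and to each $H_e$ with probability $2\beta$. Thus $U(M)=\text{const}+(\gamma\beta/\alpha)\max_eU(H_e)$.
- The linear state $W$ has weights $2\vartheta$ on $\top$, $\vartheta$ on $M$, and $w\in(0,\vartheta/2]$ on $L$.
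- The state $s_0$ moves to $W$ with probability $(1+\alpha)/2$, and otherwise to a uniformly random decision state.

Since $U(W)\ge2\vartheta$ and $W$ has probability greater than $\alpha$, the tail at $s_0$ consists only of $W$. So $U(s_0)=\gamma U(W)$, and
$$\frac\eta2V_\pi(s_0)=\text{const}+\ell pz+\Lambda\max_eU(H_e),$$
where
$$\ell=\frac{\eta\gamma w\vartheta^2}{8(1-\gamma)},\qquad\Lambda=\frac{\eta\gamma^2\vartheta\beta}{2\alpha(1-\gamma)}.$$
Choose a rational $w$, depending only on $\gamma$ and $\eta$, so that $\ell\le\frac12$.

We arrange that $\Lambda U(H_e)=F_e+3\delta$. Give $H_e$ the weight $(1-rm_{ej})/(\Lambda\vartheta^2)$ on each $X_j$. For $e\ne e_*$, add weight $3\delta/\Lambda$ on $\top$. For $e_*$, add weight $\delta/(\Lambda\vartheta)$ on each $Z_i$ and weight $\delta(\frac12+\nu-z_*)/\Lambda$ on $\top$.

These weights are positive. Their total at each $H_e$ is less than $\gamma$ if we first choose $r$ close enough to 1 and then choose $\varepsilon$ small enough. These choices are computable. We obtain
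$$\tfrac\eta2V_\pi(s_0)=\text{const}+F.$$
The longest path to absorption is $s_0,W,M,H_e,X_j,Y_j,\top$, which has six steps.

It remains to identify the update (3). While all $x_j$ and $y_j$ are positive, every state other than $\bot$ has positive value. At each linear or decision state, the mass outside $\bot$ is less than $\alpha$. So $\lambda_s=0$ there, and $\gamma P_\pi^\xi$ equals the policy-averaged weight on each successor other than $\bot$. At $M$, the reweighting divides mass $\beta/\alpha$ among the maximizing states $H_e$ and gives the rest to $\top$. At $s_0$, it is concentrated on $W$.

By the chain rule, $\frac\eta2d_\pi^\xi\Delta$ is therefore a convex combination of the active gradients of $F$. Thus (3) is exactly the iteration of Lemma C.1, which keeps all $x_j$ and $y_j$ positive. That lemma proves the theorem with $c=\ell/(2\eta)$. ∎

**Proof of Corollary 6.3.** Undecidability follows from Theorem 6.2. If a computable iteration bound existed, we could run PG exactly for that many steps and compare its value with $V_*(s_0)$, computed by backward induction. Values never increase, so the gap would be less than $c$ exactly when the machine halts. This would decide the halting problem. ∎
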